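# Gaussian Smoothers Forget Slowest: Sharp Buffering Rates for Nonlinear State Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buffered stochastic gradients make inference in long state space models (SSMs) affordable, because the smoothing distribution forgets states outside a short window. The speed of this forgetting can be calculated for Gaussian models, but for other models only upper bounds are usually available. We ask whether a nonlinear or non-Gaussian SSM can forget more slowly than every Gaussian model with the same curvature bounds. We prove that it cannot, for any compact convex constraint on the transition Hessians and arbitrary log-concave emissions. This gives the exact worst-case Lipschitz constant of the smoothing kernels for every buffer size, dimension and Wasserstein distance. For an autoregression with coefficient $\phi$ and log-concave noise of condition number $\kappa$, the sharp dimension-free forgetting rate $\lambda$ solves $\lambda^{-1}-\lambda=\frac{2\sqrt\kappa}{1+\kappa}(\phi^{-1}-\phi)$. A scalar chain always forgets at least at rate $\phi$, yet two independent skew-normal chains, observed jointly, already attain $\lambda$.

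## 1 Introduction

State space models describe a time series through a latent Markov chain, and their likelihood gradients are expectations under the *smoothing distribution* of that chain. Computing these expectations takes a pass over all of the data. *Buffered* gradient estimators instead smooth over a short subsequence, padded by $B$ observations on each side (Aicher et al., 2019a,b). Their bias depends on how strongly a state at the edge of the buffer influences a state $B$ steps away.

For Gaussian models this influence is a matrix, which the Kalman recursions compute. For other models it has no closed form. Aicher et al. (2019b) proposed to control it through log-concavity, by comparing the smoothing kernels with the *prior* kernels. In this work, we ask about a different comparison. Among all SSMs that obey given curvature bounds, which forget most slowly, and are they Gaussian?

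First, we show that they are Gaussian, with no loss of constants. The smoothing distributions from two initial states can be coupled so that their difference almost surely lies in the closed set of mean shifts produced by the Gaussian models of the class. Second, we solve the resulting Gaussian problem for autoregressions with log-concave noise. The comparison with the prior turns out to be correct for scalar states and false from dimension two onwards, where the buffer may have to be longer by a factor of order $\sqrt\kappa$. Third, we treat nonlinear dynamics, whose transition densities need not be log-concave, and find a rate that does not depend on the Lipschitz constant of the dynamics.

## 2 Background

### 2.1 Smoothing Kernels and Buffered Gradients

Fix the parameters $\theta$ and the observations $y_{1:T}$. Given $X_0=x_0$, the latent states $X_t\in\mathbb R^d$ have density

$$
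p(x_{1:T}\mid x_0,y_{1:T})\propto\exp\Big\{-\sum_{t=1}^T\big[U_t(x_{t-1},x_t)+V_t(x_t)\big]\Big\}.\tag{1}
$$

Here $U_t$ and $V_t$ are the negative logarithms of the transition and emission densities, although terms may be moved between them.

For $1\le B\le T$, the *$B$-step smoothing kernel* $\Psi_B(x_0,\cdot)$ is the law of $X_B$ under (1). Relabeling time puts every forward kernel $p(x_{t+B}\mid x_t,y_{1:T})$ in this form, and reversing time does the same for backward kernels. With $W_p$ the $p$-Wasserstein distance, we write

$$
\|\Psi_B\|_p=\sup_{x\ne x'}\frac{W_p(\Psi_B(x,\cdot),\Psi_B(x',\cdot))}{|x-x'|},\qquad 1\le p\le\infty .
$$

Let $\mathcal S=\{s+1,\dots,s+S\}$ be a random subsequence and let $\mathcal S^*=\{s+1-B,\dots,s+S+B\}$. The buffered gradient is

$$
\hat g_\theta(S,B)=\sum_{t\in\mathcal S}\frac{\mathbb E[h_t(X_{t-1},X_t)\mid y_{\mathcal S^*}]}{\Pr(t\in\mathcal S)},\qquad h_t=\nabla_\theta\log p(x_t,y_t\mid x_{t-1}),
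$$

where the first state of $\mathcal S^*$ is given a prior $\nu_0$. Conditioning on all of the data gives the unbiased estimator $\hat g_\theta(S,T)$. Aicher et al. (2019a) show that the two differ by $\mathcal O(L_\theta^B)$ if every one-step kernel has Lipschitz constant at most $L_\theta<1$.

### 2.2 Forgetting under Log-Concavity

Theorem 3 of Aicher et al. (2019b) asserts that, in a log-concave SSM, $L_\theta$ is at most the Lipschitz constant of the prior kernels. Whiteley (2021) proves a bound of this kind for linear diffusions with isotropic Gaussian noise. Douc et al. (2009) treat scalar autoregressions with log-concave noise by coupling.

For vector states with non-Gaussian noise, the closest Gaussian comparison we know is the Otto–Menz covariance estimate (Menz, 2014). It replaces each interaction block by its norm, is optimal for ferromagnetic Gaussians, and requires the resulting matrix to be positive definite. Whiteley et al. (2018) use a similar condition for posterior modes. When these conditions are checked from the curvature bounds of Section 5.1, a long series requires $\kappa\le(1+\phi^2)/(2\phi)$, which is about $1.006$ at $\phi=0.9$. Weighted estimates of Helffer and Ledoux (see Menz, 2014, Section 3) and the locality bounds of Cui et al. (2024) also give decay of dependence. These results do not identify the worst case over a general curvature class. Our result does, in the spirit of the Gaussian extremizer theorem of Lieb (1990), though by a different method.

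## 3 Method

In this section, we define a class of SSMs by its curvature and single out its Gaussian members.

### 3.1 Curvature Classes

For a symmetric $2d\times2d$ matrix $H$ with blocks $H^{ij}$, write $H[z,z']$ for its quadratic form at $(z,z')$. Fix nonempty compact convex sets $\mathcal H_1,\dots,\mathcal H_T$ of such matrices. For $H=(H_1,\dots,H_T)\in\prod_t\mathcal H_t$, let

$$
Q_H(z_{0:T})=\sum_{t=1}^TH_t[z_{t-1},z_t].
$$

**Assumption 1.**

(i) Each $U_t$ is $C^2$, and $\nabla^2U_t\in\mathcal H_t$ everywhere.

(ii) Each $V_t:\mathbb R^d\to(-\infty,\infty]$ is convex, and finite on a nonempty open set.

(iii) Each $Q_H$ is positive definite on the subspace $\{z_0=0\}$.

The *class* consists of all models (1) that satisfy (i) and (ii). Condition (iii) says that its Gaussian members can be normalized. We do not require $U_t$ to be convex or the interactions to be weak.

### 3.2 Gaussian Shifts

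A *Gaussian member* of the class has $U_t=\frac12H_t[\cdot,\cdot]$ and $V_t(x)=\frac12x^\top R_tx$, with $H_t\in\mathcal H_t$ and $R_t\succeq0$. These matrices may vary with $t$. Moving the initial state by $\xi$ translates the smoothing distribution by the path $z$ that solves

$$
\text{minimize}\quad Q_H(z)+\sum_{t=1}^Tz_t^\top R_tz_t\quad\text{subject to}\quad z_0=\xi .\tag{2}
$$

Let $\mathcal Z_B(\xi)$ be the closure of the set of all resulting vectors $z_B$, and let

$$
\Lambda_B=\sup\{|z|:z\in\mathcal Z_B(\xi),\ |\xi|=1\}.
$$

Both objects are defined by least squares problems alone.

## 4 Error Analysis

We first state the comparison theorem, and then present the two inequalities on which it rests.

### 4.1 Gaussian Comparison for Smoothing Kernels

Given $H$ and unit vectors $e_0,\dots,e_T$, let $J$ be the tridiagonal matrix of the form $s\mapsto Q_H(0,s_1e_1,\dots,s_Te_T)$. Let $J_{>B}$ be its principal submatrix on the indices above $B$, with determinant $1$ if $B=T$.

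**Theorem 1 (Gaussian Comparison).** *Under Assumption 1, for all $x,\xi\in\mathbb R^d$ there is a coupling of $X\sim\Psi_B(x,\cdot)$ and $X'\sim\Psi_B(x+\xi,\cdot)$ such that*

$$
X'-X\in\mathcal Z_B(\xi)\quad\text{almost surely}.
$$

*For every $p\in[1,\infty]$, the supremum of $\|\Psi_B\|_p$ over the class equals*

$$
\Lambda_B=\max_{H,\,e_{0:T}}\ \frac{\det J_{>B}}{\det J}\prod_{t=1}^B\big|e_{t-1}^\top H_t^{12}e_t\big| .\tag{3}
$$

Thus any Lipschitz bound that holds for the Gaussian members, in any norm, holds for the whole class in $W_\infty$ with the same constant. Formula (3) also identifies the least favorable observations. They measure $d-1$ linear combinations of each state without noise and say nothing about the remaining direction $e_t$.

### 4.2 A Covariance Inequality and a Coupling

The derivatives of a forward message are covariances. We control them with the following inequality.

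**Lemma 1 (Two-Point Covariance Bound).** *Let $\mu\propto e^{-V}$ be a probability density on $\mathbb R^d$ with $V\in C^1$. Let $F,G\in L^2(\mu)$ and $0\le A\in L^1(\mu)$ be continuous. Suppose that for all $x,x'$,*

$$
\big(F(x')-F(x)\big)\big(G(x')-G(x)\big)\le\langle\nabla V(x')-\nabla V(x),x'-x\rangle\int_0^1A(x+s(x'-x))\,ds .\tag{4}
$$

*Then $\operatorname{Cov}_\mu(F,G)\le\mathbb E_\mu A$.*

If $\nabla^2V\succ0$, $F=G$ and $A=\nabla F^\top(\nabla^2V)^{-1}\nabla F$, then (4) follows from Cauchy–Schwarz, and we recover the inequality of Brascamp and Lieb (1976). The asymmetric versions of Carlen et al. (2013) bound a covariance by a product of two norms. Lemma 1 instead keeps the sign of the product of increments, which lets us iterate it without loss.

The second lemma turns one inequality per direction into a coupling.

**Lemma 2 (Directional Coupling).** *Let $\mu_i\propto e^{-\Phi_i}$, $i=0,1$, be probability densities on $\mathbb R^d$ with $\Phi_i\in C^1$. Let $r\ge0$ be continuous on the unit sphere, and suppose that*

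$$
\partial_e\Phi_1(x+r(e)e)\ge\partial_e\Phi_0(x)\quad\text{for all }x\text{ and all }|e|=1 .
$$

*Then $X\sim\mu_0$ and $X'\sim\mu_1$ can be coupled so that $X'-X\in\{se:|e|=1,\ 0\le s\le r(e)\}$ almost surely.*

The closest result is Theorem 2.1 of Khudiakova et al. (2024), which bounds the length of $X'-X$ under a related condition by coupling Langevin diffusions. Lemma 2 also constrains its direction.

We prove both lemmas by the localization method of Lovász and Simonovits (1993). For Theorem 1, we use Lemma 1 to show that linear inequalities satisfied by all Gaussian forward messages pass to the true forward message. These inequalities are the hypothesis of Lemma 2. Complete proofs are in Appendix A.

## 5 Models

We now solve the Gaussian problem (2) for two classes. The proofs are in Appendix B.

### 5.1 Autoregression with Log-Concave Noise

Consider the latent process

$$
X_t=\phi X_{t-1}+\varepsilon_t,\qquad 0<\phi<1,\tag{5}
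$$

where the $\varepsilon_t$ are independent with density $e^{-u}$, $u\in C^2$, and the emissions satisfy Assumption 1(ii). For $\kappa\in[1,\infty]$, define $\lambda\in[\phi,1]$ by

$$
\frac1\lambda-\lambda=\frac{2\sqrt\kappa}{1+\kappa}\Big(\frac1\phi-\phi\Big),\tag{6}
$$

with $\lambda=1$ when $\kappa=\infty$.

**Theorem 2 (Forgetting Rate).** *If $mI\preceq\nabla^2u\preceq MI$ with $0<m\le M<\infty$ and $\kappa=M/m$, then in every dimension the forward kernels satisfy*

$$
\|\Psi_B\|_\infty\le C\lambda^B,\qquad C=\frac{1+\kappa}{\sqrt{1-\phi^2}} .
$$

*The backward kernels satisfy the same bound if the initial law is $m(1-\phi^2)$-strongly log-concave.*

The stationary law of (5) meets the last condition, by the convolution rule for strong log-concavity (Saumard and Wellner, 2014).

The rate $\lambda$ is sharp for each individual noise law, in the following sense.

**Theorem 3 (Sharpness).** *Let the coordinates of $\varepsilon_t$ be i.i.d. with density $e^{-u_1}$, where $u_1$ is convex and $C^2$. Set $\kappa=\sup u_1''/\inf u_1''\in[1,\infty]$. Let $L_B(d)$ be the supremum of $\|\Psi_B\|_1$ for the forward kernel over all log-concave emissions in dimension $d$. Then*

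$$
L_B(1)=\phi^B,\qquad\sup_dL_B(d)\ge\lambda^B .
$$

*If $\kappa<\infty$, and $u_1''$ tends to its infimum at one end of $\mathbb R$ and to its supremum at the other, then already $L_B(2)\ge\lambda^B$.*

Hence the dimension-free rate equals $\phi$ exactly when the noise is Gaussian. For logistic noise, $\kappa=\infty$, and no buffer size gives a contraction uniformly in the dimension and the emissions.

Skew-normal noise with shape parameter $a$ meets the last condition of Theorem 3, with $\kappa=1+a^2$. Table 1 shows the factor $\log\phi/\log\lambda$ by which the worst-case forgetting time grows when $d\ge2$.

*Table 1: Skew-normal noise with $\phi=0.9$.*

| Shape $a$ | $\kappa$ | Rate, $d=1$ | Rate, $d\ge2$ | Factor |
|---|---|---|---|---|
| 0 | 1 | 0.900 | 0.900 | 1.00 |
| 3 | 10 | 0.900 | 0.941 | 1.74 |
| 10 | 101 | 0.900 | 0.979 | 5.07 |

Theorem 3 of Aicher et al. (2019b) would give $L_B(2)\le\phi^B$, so it fails for vector states. No change of norm repairs it, since the exponential rate itself is different. The transport map in its proof depends on $x_{t-1}$, and this dependence is not accounted for. The bound $\phi^B$ for scalar autoregressions, such as the stochastic volatility model, is unaffected.

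Theorem 2 bounds the buffering error by the argument of Aicher et al. (2019a), without any need for one-step contraction. Let $B\ge1$ and $\mathcal S^*=\{t_-,\dots,t_+\}\subseteq\{1,\dots,T\}$. Let $\pi$ be the full smoothing law. Let $\pi^\circ$ and $\pi^*$ start from $\nu_0$ at time $t_-$ and condition on $y_{t_-:T}$ and $y_{\mathcal S^*}$, respectively. Set

$$
\epsilon=W_2(\pi_{t_-},\pi^\circ_{t_-})+W_2(\pi^\circ_{t_+},\pi^*_{t_+}),\qquad\gamma=\max_t\Pr(t\in\mathcal S)^{-1}.
$$

**Corollary 1 (Buffering Error).** *In the setting of Theorem 2, let $\nu_0$ be the stationary law. Suppose $|h_t(w)-h_t(w')|\le(k_t(w)+k_t(w'))|w-w'|$, where $k_t$ has $L^2$ norm at most $K$ under $\pi$, $\pi^\circ$ and $\pi^*$. Then*

$$
|\hat g_\theta(S,B)-\hat g_\theta(S,T)|\le2\gamma K\epsilon\,C(1+C)\,\frac{\lambda^{B-1}}{1-\lambda}.
$$

### 5.2 Nonlinear Dynamics

Now let $X_t=f(X_{t-1})+\varepsilon_t$, where $f\in C^2$, $\|Df\|\le L_1$ and $|D^2f[e,e]|\le L_2$ for unit vectors $e$. Suppose that the noise potential satisfies $0\preceq\nabla^2u\preceq MI$ and $|\nabla u|\le L_0$, as for logistic or hyperbolic noise. If $f$ is affine, we allow $L_0=\infty$ and read $L_0L_2$ as zero.

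**Theorem 4 (Nonlinear Forgetting Rate).** *If the emissions are $(L_0L_2+v)$-strongly log-concave for some $v>0$, then the forward kernels satisfy*

$$
\|\Psi_B\|_\infty\le\sqrt{\frac{ML_1^2+2L_0L_2}{v}}\;\lambda_*^{B-1},\qquad\lambda_*=\sqrt{1+v/M}-\sqrt{v/M}.
$$

*No smaller rate depending only on $v$ and $M$ is possible.*

The Lipschitz constant $L_1$ enters only the prefactor, so expanding dynamics are allowed.

## 6 Discussion

We have shown that worst-case forgetting over a convex curvature class is a Gaussian problem (Theorem 1). Solving that problem gave sharp rates for non-Gaussian autoregressions (Theorems 2 and 3) and for nonlinear dynamics (Theorem 4).

These rates are uniform in the observations. The lower bounds use extreme data, and typical data may need a shorter buffer. Assumption 1 also requires bounded transition Hessians, which excludes GARCH models and nonlinear drifts with Gaussian noise. Natural next steps are to remove this restriction and to couple whole paths rather than single states.

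# Appendix

Section A proves Lemmas 1 and 2 and then Theorem 1. Section B proves the results of Section 5.

## A Error Analysis Proofs

A *needle* is a point mass, or a probability measure with a log-concave density on a line segment. We use the following known result (Lovász and Simonovits, 1993; Kannan et al., 1995, Section 2).

**Theorem A.1 (Localization).** *If $g,h$ are continuous on a closed ball $D\subset\mathbb R^d$ and $\int_Dg>0=\int_Dh$, then some needle $\eta$ in $D$ satisfies $\int g\,d\eta>0=\int h\,d\eta$.*

We also use Prékopa's theorem, which says that marginals of log-concave functions are log-concave.

### A.1 Proof of Lemma 1

Suppose that $\operatorname{Cov}_\mu(F,G)>\mathbb E_\mu A$. The same then holds for $\mu$ conditioned on a large ball $D$. After subtracting a constant from $G$,

$$
\int_D(FG-A)e^{-V}>0=\int_DGe^{-V}.
$$

Theorem A.1 gives a needle $\eta$ such that $p\propto e^{-V}\eta$ satisfies $\operatorname{Cov}_p(F,G)>\mathbb E_pA$. Since $A\ge0$, the needle is not a point mass. Parametrize its segment by arc length, so that $p\propto e^{-V}w$ on $(0,\ell)$ with $w$ positive and log-concave.

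By (4) and Fubini's theorem,

$$
\operatorname{Cov}_p(F,G)=\iint_{s<t}(F(t)-F(s))(G(t)-G(s))\,p(s)p(t)\,ds\,dt\le\int_0^\ell A(r)k(r)\,dr,
$$

where

$$
k(r)=\iint_{s<r<t}(V'(t)-V'(s))\,p(s)p(t)\,ds\,dt .
$$

We have $V'=(\log w)'-p'/p$ almost everywhere, and $(\log w)'$ is nonincreasing. Writing $P$ for the distribution function of $p$, it follows that

$$
\begin{aligned}
k(r)&\le\iint_{s<r<t}\big[p'(s)p(t)-p(s)p'(t)\big]\,ds\,dt\\
&=\big(p(r)-p(0+)\big)\big(1-P(r)\big)+\big(p(r)-p(\ell-)\big)P(r)\le p(r).
\end{aligned}
$$

Thus $\operatorname{Cov}_p(F,G)\le\mathbb E_pA$, a contradiction. ∎

### A.2 Proof of Lemma 2

Let $\mathcal Z$ be the compact set in the statement.

First take a needle with direction $e$ and density $w$, extended by zero to its line. Let $S_i\sim p_i\propto e^{-\Phi_i}w$ be arc length coordinates, and put $r=r(e)$. For $s<t$, log-concavity gives $w(t+r)w(s)\le w(s+r)w(t)$. By hypothesis, $\Phi_1(s+r)-\Phi_0(s)$ is nondecreasing. Hence

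$$
p_1(t+r)\,p_0(s)\le p_1(s+r)\,p_0(t).
$$

Integrating over $s\le\tau<t$ gives $\Pr(S_1-r>\tau)\le\Pr(S_0>\tau)$ for every $\tau$. The same argument applies in direction $-e$. The quantile coupling therefore satisfies

$$
-r(-e)\le S_1-S_0\le r(e).\tag{A.1}
$$

So $p_0$ and $p_1$ have a coupling with difference in $\mathcal Z$. This also holds for a point mass, because $0\in\mathcal Z$.

Now let $\mu_i^D$ be the density of $\mu_i$ conditioned on a closed ball $D$. Suppose that the optimal transport cost between $\mu_0^D$ and $\mu_1^D$ is positive for the cost $\operatorname{dist}(x'-x,\mathcal Z)$. By Kantorovich duality, there are continuous $g_0,g_1$ on $D$ with

$$
g_0(x)+g_1(x')\le\operatorname{dist}(x'-x,\mathcal Z),\qquad\int_D(g_0\mu_0^D+g_1\mu_1^D)>0 .
$$

Apply Theorem A.1 to this integrand and $h=\mu_0^D-\mu_1^D$. The measures $\mu_i^D\eta$ have equal mass, so their normalizations satisfy $\int g_0\,dp_0+\int g_1\,dp_1>0$. This is impossible, since $p_0$ and $p_1$ have a coupling of cost zero.

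Hence $\mu_0^D$ and $\mu_1^D$ have a coupling supported on the closed set $\{x'-x\in\mathcal Z\}$. These couplings are tight as $D\uparrow\mathbb R^d$, and any weak limit proves the lemma. ∎

### A.3 Proof of Theorem 1

Fix $\xi$. Until the last step, we assume that each $V_t$ is $C^2$ with bounded Hessian.

#### A.3.1 Forward Messages

Define $\Phi_1=U_1+V_1$ and

$$
\Phi_{t+1}(x_0,x_{t+1})=V_{t+1}(x_{t+1})-\log\int e^{-\Phi_t(x_0,x_t)-U_{t+1}(x_t,x_{t+1})}\,dx_t .
$$

Throughout, $\partial_\xi$ acts on the first argument and $\partial_e$ on the second.

By Assumption 1(iii) and compactness, the potential in (1) is uniformly strongly convex in $x_{1:T}$. Its gradient is Lipschitz. We may therefore differentiate twice under the integrals. The Hessian of each message is an expected Hessian minus a covariance of Lipschitz functions, so it is bounded by the Brascamp–Lieb inequality. This also gives the integrability needed for Lemma 1.

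We compare $\Phi_t$ with Gaussian messages restricted to lines. Choose $H_1,\dots,H_t$ in their respective sets, and unit vectors $e_1,\dots,e_{t-1},e$. Minimize $\sum_{k\le t}H_k[z_{k-1},z_k]$ subject to

$$
z_0=\xi,\qquad z_k\in\mathbb Re_k\ \ (0<k<t),\qquad z_t=se .
$$

The minimum has the form $\alpha s^2-2\beta s+\text{const}$. Let $\mathcal F_t(e)$ be the set of all pairs $(\alpha,\beta)$ obtained in this way. Note that $\alpha$ is the value of the same minimum with $z_0=0$ and $s=1$.

Take $(\alpha,\beta)\in\mathcal F_t(e')$ and $H\in\mathcal H_{t+1}$, and write

$$
H[s'e',se]=as'^2-2cs's+bs^2 .\tag{A.2}
$$

Then $\alpha+a>0$, by Assumption 1(iii) applied to paths that vanish at time $0$ and after time $t$. Minimizing over $s'$ shows that

$$
\Big(b-\frac{c^2}{\alpha+a},\ \frac{c\beta}{\alpha+a}\Big)\in\mathcal F_{t+1}(e).\tag{A.3}
$$

**Lemma A.2.** *Let $|e|=1$ and $\tau,\rho\in\mathbb R$. If every $(\alpha,\beta)\in\mathcal F_t(e)$ satisfies $\alpha+\rho>0$ and $\tau\beta\le\alpha+\rho$, then everywhere*

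$$
-\tau\,\partial_e\partial_\xi\Phi_t\le\partial_e^2\Phi_t+\rho .
$$

*Proof.* We use induction on $t$, for all $e,\tau,\rho$ at once. For $t=1$, the pair $(\partial_e^2U_1,-\partial_e\partial_\xi U_1)$ belongs to $\mathcal F_1(e)$, and $\partial_e^2V_1\ge0$.

Assume the lemma at time $t$ and its hypothesis at time $t+1$. Take any $H\in\mathcal H_{t+1}$ and any unit vector $e'$, with $a,b,c$ as in (A.2). By (A.3), every $(\alpha,\beta)\in\mathcal F_t(e')$ satisfies

$$
c^2<(\alpha+a)(b+\rho),\qquad c(c+\tau\beta)\le(\alpha+a)(b+\rho).
$$

In particular $b+\rho>0$. These two inequalities are the hypothesis of the lemma at time $t$, for the direction $e'$ and the constants

$$
\tau'=\frac{\tau c}{b+\rho},\qquad\rho'=a-\frac{c^2}{b+\rho}.
$$

Set $f=-\partial_\xi\Phi_t$. The induction hypothesis gives, at every point,

$$
c\,(c+\tau\,\partial_{e'}f)\le(\partial_{e'}^2\Phi_t+a)(b+\rho).\tag{A.4}
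$$

Now fix $x_0$ and $x_{t+1}$, and consider the following functions of $x_t$:

$$
V=\Phi_t+U_{t+1},\qquad F=-\partial_eU_{t+1},\qquad G=F+\tau f,\qquad A=\partial_e^2U_{t+1}+\rho .
$$

We have $A>0$, because $b+\rho>0$ for every $H$.

To check (4), take a segment of length $\ell$ and direction $e'$, and let $H$ be the average of $\nabla^2U_{t+1}$ along it. This average belongs to $\mathcal H_{t+1}$ by convexity. With bars denoting averages along the segment, the two sides of (4) are

$$
\ell^2c\,\big(c+\tau\,\overline{\partial_{e'}f}\big)\qquad\text{and}\qquad\ell^2\big(\overline{\partial_{e'}^2\Phi_t}+a\big)(b+\rho).
$$

So (4) follows by averaging (A.4) with this $H$ held fixed. For $\mu\propto e^{-V}$, Lemma 1 gives

$$
\operatorname{Var}_\mu F+\tau\operatorname{Cov}_\mu(F,f)\le\mathbb E_\mu A .
$$

Differentiating the definition of $\Phi_{t+1}$ gives

$$
-\partial_e\partial_\xi\Phi_{t+1}=\operatorname{Cov}_\mu(F,f),\qquad\partial_e^2\Phi_{t+1}+\rho=\partial_e^2V_{t+1}+\mathbb E_\mu A-\operatorname{Var}_\mu F .
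$$

Since $V_{t+1}$ is convex, the induction is complete. ∎

#### A.3.2 The Coupling

The density of $\Psi_B(x_0,\cdot)$ is proportional to $e^{-\Phi}$, where $\Phi=\Phi_B+W$ and

$$
W(x_B)=-\log\int e^{-\sum_{t>B}(U_t+V_t)}\,dx_{B+1:T}.
$$

Let $\rho(e)$ be the minimum of $\sum_{t>B}H_t[z_{t-1},z_t]$ over $H$ and $z_{B+1:T}$, with $z_B=e$. If $B=T$, take $W=0$ and $\rho=0$.

Restrict $x_B$ to a line $x+se$. By the definition of $\rho(e)$, the function $\sum_{t>B}(U_t+V_t)-\rho(e)s^2/2$ is jointly convex in $(s,x_{B+1:T})$. Prékopa's theorem gives $\partial_e^2W\ge\rho(e)$.

By Assumption 1(iii), $\alpha+\rho(e)>0$ on $\mathcal F_B(e)$. Define

$$
r(e)=\max_{(\alpha,\beta)\in\mathcal F_B(e)}\frac{\max(\beta,0)}{\alpha+\rho(e)},\qquad\mathcal Z=\{se:|e|=1,\ 0\le s\le r(e)\}.
$$

The functions $\rho$ and $r$ are continuous, being extrema of continuous functions over fixed compact parameter sets. Apply Lemma A.2 with $\rho=\rho(e)$ and $\tau=1/r'$, and let $r'\downarrow r(e)$. This yields

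$$
\partial_e\partial_\xi\Phi+r(e)\,\partial_e^2\Phi\ge0\quad\text{everywhere}.\tag{A.5}
$$

The left side is the derivative in $s$ of $\partial_e\Phi(x_0+s\xi,\,x_B+s\,r(e)e)$. Integrating over $s\in[0,1]$ gives the hypothesis of Lemma 2, and hence a coupling with $X'-X\in\mathcal Z$.

#### A.3.3 Identification of the Shifts

We claim that $\mathcal Z=\mathcal Z_B(\xi)$.

In a Gaussian member, $\Phi$ is quadratic and the shift solves $\nabla^2_{x_B}\Phi\,z_B=-\nabla_{x_B}\partial_\xi\Phi$. If $z_B\ne0$, take the inner product with $e=z_B/|z_B|$. Then (A.5) gives $|z_B|\le r(e)$. Since $\mathcal Z$ is closed, $\mathcal Z_B(\xi)\subseteq\mathcal Z$.

Conversely, let $0<s\le r(e)$. Choose matrices and directions that attain $r(e)$ and $\rho(e)$, and choose $v\ge0$ with $\beta/(\alpha+\rho(e)+v)=s$. Take

$$
R_t=n(I-e_te_t^\top)\ \ (t<B),\qquad R_B=n(I-ee^\top)+vee^\top,\qquad R_t=0\ \ (t>B).
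$$

As $n\to\infty$, the minimizer of (2) converges to the minimizer with $z_1,\dots,z_B$ confined to these lines, which has $z_B=se$. Taking $R_B=nI$ instead gives the limit $0$. This proves the claim.

For (3), let $\xi=e_0$ and minimize $Q_H$ over paths $z_t=s_te_t$ with $s_0=1$. The minimizer solves $Js=(-e_0^\top H_1^{12}e_1,0,\dots,0)^\top$. By Cramer's rule, $|s_B|$ is the expression maximized in (3). Eliminating the other variables also gives $s_B=\beta/(\alpha+\tilde\rho)$, where $(\alpha,\beta)\in\mathcal F_B(e_B)$ and $\tilde\rho\ge\rho(e_B)$. Equality in the latter holds for a suitable choice of the matrices and lines after time $B$. Replacing $e_B$ by $-e_B$ changes the sign of $\beta$. So the maximum in (3) is the maximum of $r(e)$ over unit $\xi$ and $e$, which is $\Lambda_B$.

Finally, let the $V_t$ be general. Their mollified Moreau envelopes are convex, have bounded Hessians, and share an affine lower bound. They converge to $V_t$ off the boundary of its domain, which is a null set. By dominated convergence, the kernels converge in total variation. Since $\mathcal Z$ is closed and does not depend on the $V_t$, a weak limit of the couplings has the required property.

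It follows that $\|\Psi_B\|_p\le\Lambda_B$ throughout the class. The Gaussian members approach this bound, because a translation by $z$ moves a distribution by exactly $|z|$ in every $W_p$. ∎

## B Proofs for Specific Models

### B.1 Proof of Theorem 2

Take $\mathcal H_t$ to be the set of forms $(z'-\phi z)^\top\Omega(z'-\phi z)$ with $mI\preceq\Omega\preceq MI$. Assumption 1 holds, so by Theorem 1 it suffices to bound the minimizer of (2). We use an exponentially weighted energy, following the idea of Combes and Thomas (1973).

We may assume $M>m$, so that $\lambda>\phi$. The case $M=m$ follows by letting $M\downarrow m$. Set

$$
\delta=1-\phi^2,\qquad\bar m=\frac{mM}{m+M},\qquad c_*=\bar m\delta .
$$

**A one-step inequality.** Let $\eta=z'-\phi z$ and $p=\Omega\eta$. We claim that for $q\in\{\lambda^2,\lambda^{-2}\}$,

$$
\langle p,z'\rangle-c_*|z'|^2\ \ge\ q\big(\phi\langle p,z\rangle-c_*|z|^2\big).\tag{B.1}
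$$

With $w=\phi z'-qz$, direct expansion gives

$$
(q-\phi^2)(z'-q\phi z)=\delta q\,\eta-\phi(1-q)w,\qquad(q-\phi^2)(|z'|^2-q|z|^2)=q|\eta|^2-|w|^2 .
$$

Also $\langle p-m\eta,M\eta-p\rangle\ge0$, which reads $\langle p,\eta\rangle-\bar m|\eta|^2\ge|p|^2/(m+M)$. Hence $q-\phi^2$ times the difference of the two sides of (B.1) is at least

$$
\frac{\delta q}{m+M}|p|^2-\phi(1-q)\langle p,w\rangle+\bar m\delta|w|^2 .
$$

By (6), $\phi^2(1-q)^2=4q\delta^2\bar m/(m+M)$, so this is a perfect square. Since $q>\phi^2$, (B.1) follows.

**Forward kernels.** Write $\eta_t=z_t-\phi z_{t-1}$, $p_t=\Omega_t\eta_t$ and $p_{T+1}=0$. The minimizer satisfies $p_t-\phi p_{t+1}+R_tz_t=0$, so for $1\le t\le T$,

$$
\langle p_t,z_t\rangle\le\phi\langle p_{t+1},z_t\rangle .\tag{B.2}
$$

Let $E_t=-\phi\langle p_{t+1},z_t\rangle$. Then $E_T=0$ and $E_{t-1}\ge E_t+\langle p_t,\eta_t\rangle$, so every $E_t\ge0$. Moreover $|p_1|^2/M\le E_0\le\phi|p_1||z_0|$, which gives $E_0\le M\phi^2|z_0|^2$.

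Combining (B.2) with (B.1) at $q=\lambda^2$ gives

$$
E_t+c_*|z_t|^2\le\lambda^2\big(E_{t-1}+c_*|z_{t-1}|^2\big).
$$

Therefore

$$
|z_B|^2\le\frac{M\phi^2+c_*}{c_*}\lambda^{2B}|z_0|^2=\frac{1+\kappa\phi^2}{\delta}\lambda^{2B}|z_0|^2 .
$$

**Backward kernels.** Condition on $X_n$ with $n\ge B$, and reverse time. Move the term $m\delta|x_0|^2/2$ of the prior potential into the adjacent $U_t$. The rest of that potential is convex, so Theorem 1 applies. The Gaussian minimizer now has $z_n$ fixed, and it satisfies (B.2) for $0\le t<n$ with $p_0=m\delta z_0$.

Let $P_t=\langle p_t,z_t\rangle$, so that $P_t\ge P_{t-1}+\langle p_t,\eta_t\rangle$. The identity

$$
\delta|z|^2+|z'-\phi z|^2=\delta|z'|^2+|z-\phi z'|^2
$$

gives $P_t\ge m\delta|z_t|^2$ by induction. Also $|p_n|^2/M\le P_n\le|p_n||z_n|$, so $P_n\le M|z_n|^2$.

Combining (B.2) with (B.1) at $q=\lambda^{-2}$ gives

$$
P_t-c_*|z_t|^2\le\lambda^2\big(P_{t+1}-c_*|z_{t+1}|^2\big).
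$$

Therefore

$$
|z_{n-B}|^2\le\frac{M-c_*}{m\delta-c_*}\lambda^{2B}|z_n|^2=\frac{\kappa(\kappa+\phi^2)}{\delta}\lambda^{2B}|z_n|^2 .
$$

Both prefactors are at most $C^2$. ∎

### B.2 Proof of Theorem 3

**Scalar states.** By Prékopa's theorem, a one-step forward kernel has density proportional to $e^{-u_1(x_t-\phi x_{t-1})}w(x_t)$, with $w$ log-concave. Increase $x_{t-1}$ by $\xi>0$. The argument for (A.1) does not use boundedness of the support of $w$, and it applies with $r(1)=\phi\xi$ and $r(-1)=0$. So each step is $\phi$-Lipschitz in $W_\infty$. Constant emissions give equality, and $L_B(1)=\phi^B$.

**A Gaussian example in the plane.** Constant emissions after time $B$ have no effect on $\Psi_B$, so we may take $T=B$. Let $0<m\le M<\infty$, let $\lambda$ be the rate (6) for the ratio $M/m$, and set

$$
\omega=\sqrt{\frac{m+M\phi^2}{M+m\phi^2}} .
$$

For even $t$, take $e_t=(1,\omega)$ and $\Omega_t=\operatorname{diag}(m,M)$. For odd $t$, take $e_t=(\omega,1)$ and $\Omega_t=\operatorname{diag}(M,m)$. All the $e_t$ have the same length. For $\eta_t=s_te_t-\phi s_{t-1}e_{t-1}$, we have

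$$
\eta_t^\top\Omega_t\eta_t=as_{t-1}^2-2cs_{t-1}s_t+bs_t^2,
$$

where $a=\phi^2(M+m\omega^2)$, $b=m+M\omega^2$ and $c=\phi\omega(m+M)$. Since $a+b=2(m+M\phi^2)$,

$$
\Big(\frac{a+b}{c}\Big)^2-4=\frac{4mM(1-\phi^2)^2}{\phi^2(m+M)^2}=\big(\lambda^{-1}-\lambda\big)^2 .
$$

Thus $a+b=c(\lambda+\lambda^{-1})$.

Set $v_0=c/\lambda-b$. If $v_0$ were negative, the last identity would force $ab<c^2$, which is impossible for a nonnegative form. So $v_0\ge0$. Given $s_0$, the first-order conditions show that

$$
\sum_{t=1}^B\big(as_{t-1}^2-2cs_{t-1}s_t+bs_t^2\big)+v_0s_B^2\tag{B.3}
$$

is minimized at $s_t=\lambda^ts_0$.

**Realizing the example with a fixed noise law.** We use a standard fact. If finite convex functions converge pointwise to a finite coercive convex function, then the means of their Gibbs distributions converge. Indeed, the convergence is locally uniform, so convexity gives a common lower bound with linear growth, and dominated convergence applies.

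Choose points $w_-,w_+$ with $0<m=u_1''(w_-)\le M=u_1''(w_+)$. Let $w_t=(w_-,w_+)$ for even $t$ and $w_t=(w_+,w_-)$ for odd $t$. Let $\iota:\mathbb R^2\to\mathbb R^{2n}$ be the isometry that repeats each coordinate $n$ times and divides by $\sqrt n$. Define a reference path in dimension $d=2n$ by

$$
\bar x_0=0,\qquad\bar x_t=\phi\bar x_{t-1}+\sqrt n\,\iota w_t .
$$

Write $x_t=\bar x_t+s_t\iota e_t+x_t^\perp$ with $x_t^\perp\perp\iota e_t$, and start from $x_0=s_0\iota e_0$.

Let $V_t$ be $N|x_t^\perp|^2/2$ plus the linear function that cancels the $x_t$-gradient of $\sum_{k\le B}u(x_k-\phi x_{k-1})$ at $\bar x$. Add $v_0s_B^2/2$ to $V_B$. These emission potentials are convex quadratics.

Rescale $x_t^\perp$ by $\sqrt N$ and let $N\to\infty$. By the fact above, the mean of $s_{1:B}$ converges to its mean under the coercive potential

$$
\frac{v_0s_B^2}{2}+\sum_{t=1}^B\sum_{i=1}^2n\,D\Big(w_{t,i},\frac{\eta_{t,i}}{\sqrt n}\Big),\qquad D(w,h)=u_1(w+h)-u_1(w)-u_1'(w)h .
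$$

As $n\to\infty$, this potential converges to half of (B.3), so the mean of $s_B$ converges to $\lambda^Bs_0$. Compare $s_0=0$ with $s_0=1$. Since $W_1$ dominates the distance between means, $\sup_dL_B(d)\ge\lambda^B$. Letting $M/m\to\kappa$ proves the second claim of the theorem.

For the last claim, let $m$ and $M$ be the two limits of $u_1''$. Keep $n=1$, and send $w_-$ and $w_+$ to the corresponding ends of $\mathbb R$. Then $D(w_-,h)\to mh^2/2$ and $D(w_+,h)\to Mh^2/2$, so the same argument applies with $d=2$. ∎

### B.3 Proof of Corollary 1

The laws $\pi$ and $\pi^\circ$ have the same forward kernels from time $t_-$ onwards. Couple them optimally at $t_-$, apply Theorem 2 up to time $t-1$, and apply it again for one more step. Their laws of $(X_{t-1},X_t)$ are then within

$$
C(1+C)\,\lambda^{t-1-t_-}\,W_2(\pi_{t_-},\pi^\circ_{t_-})
$$

in $W_2$. The laws $\pi^\circ$ and $\pi^*$ have the same backward kernels up to time $t_+$, so their laws of this pair are within

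$$
C(1+C)\,\lambda^{t_+-t}\,W_2(\pi^\circ_{t_+},\pi^*_{t_+}).
$$

By Cauchy–Schwarz, each comparison changes the expectation of $h_t$ by at most $2K$ times the distance. For $t\in\mathcal S$, both exponents are at least $B-1$. Summing the two geometric series gives the result. ∎

### B.4 Proof of Theorem 4

Write $M_1=ML_1^2+2L_0L_2$, and take

$$
U_t(x,x')=u(x'-f(x))+\tfrac12L_0L_2|x|^2+\tfrac12v|x'|^2 .
$$

The quadratic terms are removed from the emission potentials, which remain convex. The term in $x_0$ does not affect (1).

The second derivative of the first two terms in the direction $(z,z')$ is

$$
(z'-Df\,z)^\top\nabla^2u\,(z'-Df\,z)-\langle\nabla u,D^2f[z,z]\rangle+L_0L_2|z|^2 .
$$

Hence $\nabla^2U_t$ belongs to the compact convex set

$$
\mathcal H_t=\{N+\operatorname{diag}(0,vI):\ N\succeq0,\ N^{11}\preceq M_1I,\ N^{22}\preceq MI\}.
$$

Assumption 1 holds, and it suffices to bound the minimizer $z$ of (2).

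Write $(g_t,g_t')=N_t(z_{t-1},z_t)$ for the matrix–vector product, and set

$$
D_t=N_t[z_{t-1},z_t],\qquad E_{t-1}=\langle g_t,z_{t-1}\rangle,\qquad F_t=-\langle g_t',z_t\rangle=E_{t-1}-D_t,
$$

with $E_T=0$. The first-order conditions give $F_t\ge E_t+v|z_t|^2$, so all of these quantities are nonnegative. Cauchy–Schwarz for the form $N_t$ gives $F_t^2\le MD_t|z_t|^2$. It also gives $E_0^2\le M_1D_1|z_0|^2$, and hence $E_0\le M_1|z_0|^2$.

Since $\lambda_*^{-1}-\lambda_*=2\sqrt{v/M}$,

$$
(\lambda_*^{-1}-\lambda_*)F_t\le2\sqrt{vD_t}\,|z_t|\le\lambda_*D_t+\lambda_*^{-1}v|z_t|^2 .
$$

Rearranging gives $E_t\le F_t-v|z_t|^2\le\lambda_*^2E_{t-1}$. Therefore

$$
v|z_B|^2\le E_{B-1}\le\lambda_*^{2B-2}M_1|z_0|^2,
$$

and Theorem 1 gives the stated bound.

For sharpness, take $d=1$, $T=B$, $f(x)=\sqrt{1+v/M}\,x$, $u(x)=Mx^2/2$ and emission potentials $vx^2/2$. In the notation of (B.3), $a=b=M+v$ and $c=\sqrt{M(M+v)}$, so $a+b=c(\lambda_*+\lambda_*^{-1})$ and $ab\ge c^2$. Adding the curvature $v_0=c/\lambda_*-b\ge0$ to the last emission gives $\|\Psi_B\|_1=\lambda_*^B$. ∎
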